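# Long Sparse LMS Filters Without the Independence Assumption: The Excess Error for Small Zero Attractors and Its Floor Under Colored Input

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the time-averaged excess mean square error of the Zero-Attracting LMS (ZA-LMS) on a tapped delay line as the filter length $N$ grows. The step size is $\mu=\beta/N$ with fixed $0<\beta<2$, and the system has bounded norm. The noise is i.i.d., the input is a linear process with exponentially decaying memory, and both have finite moments. The data update is skipped on rare bursts of input energy, which never occur if $\beta\sup x^2<2$.

If the attractor strength $\rho$ satisfies $N^{-1/2}\ll\rho/\mu\ll1$, the error is asymptotically an explicit spectral term plus the bias of a deterministic LASSO-type problem. If $\rho/\mu\ll N^{-1/2}$, it is asymptotically that of the LMS. For systems with $o(N)$ non-zero taps, a tuned ZA-LMS attains the spectral term, which is strictly below the LMS error. This term is positive for every colored input, and no attractor of size $o(\mu)$ per tap goes below it. With independent regressors the same tuning gives limiting error zero, so independence theory misses this floor.

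***Index Terms***— LMS, sparse models, zero-attracting, tapped delay line, independence assumption

## 1. INTRODUCTION

Chen, Gu and Hero [1] obtained the ZA-LMS by adding an $\ell_1$ subgradient step to the LMS. Their main result, Theorem 2, writes its excess mean square error (MSE) as that of the LMS plus a correction that can be negative. The theorem uses the independence assumption and a hypothesis on the signs of the active taps. The correction involves two unknown moments of the steady-state weights, and its sign is studied through a Gaussian approximation.

Later analyses of zero attraction [2, 3, 4] refine this calculation but keep the independence assumption. In [5], a data-dependent attractor is shown to dominate the LMS. For correlated input, that guarantee concerns one step from a common state. Wang, Mattingly and Lu [6] obtain exact high-dimensional dynamics for regressors with i.i.d. entries and Lipschitz attractors. Zhang and Xie [7] treat nonsmooth contractive recursions with Markovian data, in fixed dimension and with vanishing step size. For the linear LMS, delay-line effects have been studied by exact moment recursions [8], a transfer-function approximation [9], and the wave theory of long filters [10].

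To our knowledge, the error of a long ZA-LMS at step sizes of order $1/N$ has not been determined for the delay-line model that [1] actually poses. We determine it for $\rho=o(\mu)$, outside the transition window $\rho/\mu\asymp N^{-1/2}$, under the assumptions and the burst safeguard of Section 2.1. We assume neither independent regressors, nor correct signs, nor Gaussian weights, and the formula contains no unknown moments. It also changes the conclusion of independence theory: for colored input, the limiting gain over the LMS is bounded however sparse the system is. We find the exact bound and show that the ZA-LMS attains it.

The transfer function $1/G$ below goes back to the approximation of Clarkson and White [9]. Our energy inequality is a form of the energy relation of [11]. The new step is the construction of a nonlinear reference filter whose taps are decoupled and whose error is provably close to that of the ZA-LMS.

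Section 2 contains the results and proofs, Section 3 evaluates the formulas in examples, and Section 4 lists what remains open.

*Notations:* $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, and $|X|_p=(E|X|^p)^{1/p}$. The soft threshold $\sigma_a(t)=\operatorname{sgn}(t)(|t|-a)_+$ acts entrywise. We write $\int$ for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$, and $\hat b(\omega)=\sum_j b_je^{ij\omega}$. One-sided sequences vanish at negative indices.

## 2. ALGORITHMS

### 2.1. The model and the standard LMS

The observations are
$$y(n)=\mathbf w^T\mathbf x_n+v(n),\qquad \mathbf x_n=[x(n),\dots,x(n-N+1)]^T.\tag{1}$$
We assume the following throughout.

**(A1)** The input is $x(n)=\sum_{k\ge0}f_k\varepsilon(n-k)$, where $\sum f_k^2=1$ and $|f_k|\le A\theta^k$ with $0<\theta<1$. The sequences $(\varepsilon(n))_{n\in\mathbb Z}$ and $(v(n))_{n\in\mathbb Z}$ are i.i.d. and mutually independent. They have zero mean, variances $1$ and $P_0>0$, and finite moments of all orders.

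**(A2)** $\|\mathbf w\|\le W$, and $\mu=\beta/N$ with $0<\beta<2$.

Let $r_k=E[x(n)x(n-k)]$ and $S(\omega)=\sum_{k\in\mathbb Z}r_ke^{ik\omega}$. Fix $\bar\beta\in(\beta,2)$, and put $\delta=2-\bar\beta$ and $\chi_n=1\{\mu\|\mathbf x_n\|^2\le\bar\beta\}$. The filters start from $\mathbf w(0)=\mathbf 0$ and follow
$$\mathbf w(n+1)=\mathbf w(n)+\mu\chi_ne(n)\mathbf x_n-\rho\,\mathbf g(n),\qquad e(n)=y(n)-\mathbf w(n)^T\mathbf x_n,\tag{2}$$
with $\rho=\mu\gamma$. The LMS has $\mathbf g=\mathbf 0$, and the ZA-LMS has $\mathbf g(n)=\operatorname{sgn}\mathbf w(n)$.

The factor $\chi_n$ is a safeguard against bursts. If the input is bounded and $\beta\sup x^2<2$, we can choose $\bar\beta$ so that $\chi_n\equiv1$. Then (2) is exactly the algorithm of [1].

Fix any horizon $T\ge N^3$, and write $\langle X\rangle=T^{-1}\sum_{n=0}^{T-1}E[X(n)]$. The excess MSE is
$$P_{ex}=\langle(e-v)^2\rangle=\langle e^2\rangle-P_0.\tag{3}$$
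Constants $C$, including those in $O(\cdot)$, may depend on the data in (A1), on $\beta,\bar\beta,W$, and on moment orders. They never depend on $N,T,\mathbf w,\gamma$. Our estimates therefore also hold for the steady-state value $P_{ex}(\infty)$ of [1] whenever that limit exists.

We use Burkholder's inequality [12] in the following form. For martingale differences $D_k$ and $p\ge2$,
$$\Big|\max_n\big|\textstyle\sum_{k\le n}D_k\big|\Big|_p^2\le C\sum_k|D_k|_p^2.\tag{4}$$
For a function $F$ of the two sequences in (A1), let $F^{(s)}$ be its value after $(\varepsilon(s),v(s))$ is replaced by an independent copy $(\varepsilon'(s),v'(s))$. Applying (4) to the Doob martingale of $F$, as in [13], gives
$$|F-EF|_p^2\le C\sum_s|F-F^{(s)}|_p^2.\tag{5}$$
For $F=\mathbf x_n^T\mathbf x_{n-k}$ we have $|F-F^{(s)}|_p\le C\sum_{j=0}^{N-1}(|f_{n-j-s}|+|f_{n-k-j-s}|)$. These numbers are bounded, and their sum over $s$ is $O(N)$. Hence, for every $p$ and uniformly in $k$,
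$$|\mu\mathbf x_n^T\mathbf x_{n-k}-\beta r_k|_p\le CN^{-1/2},\qquad P(\chi_n=0)\le CN^{-p}.\tag{6}$$

The limit for the LMS is classical [11]. We include a proof for the present setting.

**Lemma 1.** *The LMS weights $\mathbf w_L(n)$ satisfy $\big|\|\mathbf w_L(n)\|_1\big|_p\le C\sqrt N$ for every $p$. Their excess MSE is $P_L+O(N^{-1/2})$, where*
$$P_L=\frac{\beta P_0}{2-\beta}.\tag{7}$$

*Proof.* Let $\mathbf m_n$ and $\boldsymbol\Phi_n$ be the mean and covariance of $\mathbf w_L(n)-\mathbf w$ given the input. With $\mathbf A_n=\mathbf I-\mu\chi_n\mathbf x_n\mathbf x_n^T$,
$$\mathbf m_{n+1}=\mathbf A_n\mathbf m_n,\qquad \boldsymbol\Phi_{n+1}=\mathbf A_n\boldsymbol\Phi_n\mathbf A_n+\mu^2P_0\chi_n\mathbf x_n\mathbf x_n^T.$$
Since $\mathbf A_n^2\preceq\mathbf I-\mu\delta\chi_n\mathbf x_n\mathbf x_n^T$, induction gives
$$\|\mathbf m_n\|\le W,\qquad \mu\delta\sum_n\chi_n(\mathbf x_n^T\mathbf m_n)^2\le W^2,\qquad \boldsymbol\Phi_n\preceq(\mu P_0/\delta)\mathbf I.$$
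By (6), $\langle(\mathbf x^T\mathbf m)^2\rangle\le C/N$. Taking traces in the covariance recursion and averaging gives
$$\langle\chi(2-\mu\|\mathbf x\|^2)\mathbf x^T\boldsymbol\Phi\mathbf x\rangle=P_0\langle\chi\mu\|\mathbf x\|^2\rangle+O(N/T).$$
As $\mathbf x^T\boldsymbol\Phi\mathbf x\le C\mu\|\mathbf x\|^2$, (6) yields $\langle\mathbf x^T\boldsymbol\Phi\mathbf x\rangle=P_L+O(N^{-1/2})$.

Given the input, each entry of $\mathbf w_L(n)-\mathbf w-\mathbf m_n$ is linear in the noise and has variance $O(1/N)$. So (4) gives the moment bound. ∎

### 2.2. The Zero-Attracting LMS

Define
$$G(z)=1+\beta\sum_{k\ge1}r_kz^k,\qquad\text{so that}\quad\operatorname{Re}G(e^{i\omega})=1-\frac\beta2+\frac\beta2S(\omega)>0.\tag{8}$$
The function $G$ is analytic near the closed unit disc. It has no zeros in that disc, by the minimum principle for $\operatorname{Re}G$. Thus $1/G(z)=\sum_{k\ge0}h_kz^k$, where $h_0=1$ and $h_k$ decays exponentially.

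Put $\Gamma=\int S/|G|^2$. From $1=\int\operatorname{Re}(1/G)=(1-\beta/2)\sum h_k^2+\beta\Gamma/2$ we obtain
$$P_*:=P_0\sum_{k\ge1}h_k^2=(1-\Gamma)P_L.\tag{9}$$
Hence $0\le P_*<P_L$, and $P_*=0$ exactly when the input is white.

Let $\mathbf K$ be the $N\times N$ matrix with entries $K_{ij}=\sum_kh_kr_{k+j-i}$. Define $\mathbf w^\circ$ by
$$\mathbf K(\mathbf w-\mathbf w^\circ)=\gamma\boldsymbol\zeta,\qquad\boldsymbol\zeta\in\partial\|\mathbf w^\circ\|_1.\tag{10}$$
With the input covariance $\mathbf R$ in place of $\mathbf K$, this would be the optimality condition of the LASSO. Here $\mathbf K$ is in general not symmetric. Set
$$\mathbf b=\mathbf w-\mathbf w^\circ,\qquad Q(\mathbf a)=\int\frac{S\,|\hat a|^2}{|G|^2},\qquad P_b=Q(\mathbf b).\tag{11}$$

**Lemma 2.** *For $\gamma>0$, (10) has a unique solution. It satisfies $\gamma\|\mathbf w^\circ\|_1\le C$, $P_b\le C$, and $P_b\le2\gamma\|\mathbf w\|_1/(2-\beta)$.*

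*Proof.* We have $\mathbf a^T\mathbf K\mathbf a'=\sum_kh_kE[(\mathbf a^T\mathbf x_n)(\mathbf a'^T\mathbf x_{n-k})]$, and $Q(\mathbf a)$ is within constant factors of $\mathbf a^T\mathbf R\mathbf a$. Therefore
$$|\mathbf a^T\mathbf K\mathbf a'|\le C\sqrt{Q(\mathbf a)Q(\mathbf a')},\qquad\mathbf a^T\mathbf K\mathbf a=\int S|\hat a|^2\operatorname{Re}\frac1G\ge\Big(1-\frac\beta2\Big)Q(\mathbf a).$$
Since $S$ has finitely many zeros, $\mathbf K+\mathbf K^T$ is positive definite. For small $t>0$, the map $\mathbf a\mapsto\sigma_{t\gamma}(\mathbf a+t\mathbf K(\mathbf w-\mathbf a))$ is then a contraction. Its fixed points are the solutions of (10).

Multiplying (10) by $\mathbf w^\circ$ gives $\gamma\|\mathbf w^\circ\|_1+(1-\beta/2)Q(\mathbf w^\circ)\le C\sqrt{Q(\mathbf w^\circ)}$, which implies the first two bounds. Multiplying it by $\mathbf b$ gives $(1-\beta/2)P_b\le\gamma(\|\mathbf w\|_1-\|\mathbf w^\circ\|_1)$. ∎

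Our prediction for the error signal is the stationary process
$$\bar e(n)=\sum_{k\ge0}h_k\big[v(n-k)+\mathbf b^T\mathbf x_{n-k}\big].\tag{12}$$
By construction,
$$\bar e(n)+\beta\sum_{k\ge1}r_k\bar e(n-k)=v(n)+\mathbf b^T\mathbf x_n,\qquad E[\mathbf x_n\bar e(n)]=\gamma\boldsymbol\zeta,\qquad E(\bar e-v)^2=P_*+P_b.\tag{13}$$

**Theorem 1.** *Assume (A1) and (A2). Consider the ZA-LMS (2) with $0<\gamma\le1/2$, and put $\lambda=\gamma\sqrt N$.*

*(a) If $\lambda\ge1$, let $\vartheta=\gamma\log(1/\gamma)+\lambda^{-1/4}$. Then $\langle(e-\bar e)^2\rangle\le C\vartheta^2$, and*
$$P_{ex}=P_*+P_b+O(\vartheta)=P_L+\int\frac{S}{|G|^2}\big(|\hat b|^2-P_L\big)+O(\vartheta).\tag{14}$$

*(b) If $\lambda\le1$, then*
$$P_{ex}=P_L+O(\lambda^{1/2}+N^{-1/2}).\tag{15}$$

Like Theorem 2 of [1], formula (14) is the LMS error plus a correction. The correction is now computable from $\mathbf w$, $S$, $P_0$ and the filter parameters. If $\vartheta\to0$ and $P_b$ converges, the ZA-LMS has the smaller limiting error exactly when $\lim P_b<\Gamma P_L$. Lemma 2 turns this into explicit conditions.

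**Corollary 1.** *Let $N\to\infty$ with $\gamma\to0$ and $\gamma\sqrt N\to\infty$.*

1. *If $\limsup\gamma\|\mathbf w\|_1<\beta\Gamma P_0/2$, then $\limsup P_{ex}<P_L$.*
2. *If $\gamma\|\mathbf w\|_1\to0$, then $P_{ex}\to P_*$.*

The choice $\gamma=N^{-1/4}(1+\|\mathbf w\|_1)^{-1/2}$ meets all these conditions whenever $\|\mathbf w\|_1=o(\sqrt N)$. By (A2), this includes all systems with $o(N)$ non-zero taps.

Theorem 1 also gives information about the filter without the safeguard. If $T$ is polynomial in $N$, then by (6) the safeguard is idle up to time $T$ with probability $1-o(1)$. For that filter, too, $T^{-1}\sum_{n<T}(e(n)-\bar e(n))^2\to0$ in probability when $\vartheta\to0$.

### 2.3. Proof of Theorem 1

**Energy estimates.** Take a vector $\boldsymbol\Delta$, a scalar $d$, and a vector $\mathbf a$ with entries in $[-2,2]$. Put $\eta=d+\mathbf x_n^T\boldsymbol\Delta$. Then
$$\|\boldsymbol\Delta-\rho\mathbf a+\mu\chi_nd\,\mathbf x_n\|^2\le\|\boldsymbol\Delta-\rho\mathbf a\|^2-\tfrac12\mu\delta\chi_nd^2+C\mu(\eta^2+\gamma^2).\tag{16}$$
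Indeed, if $\chi_n=1$, the first squared norm exceeds the second by at most $-\mu\delta d^2+2\mu d(\eta-\rho\mathbf x_n^T\mathbf a)$, and $|\rho\mathbf x_n^T\mathbf a|\le4\gamma$.

**Lemma 3.** *Let $e_L$ be the error signal of the LMS. For every $n$, the ZA-LMS satisfies*
$$E\|\mathbf w(n)\|^2+\mu\sum_{m<n}E\big[\chi_me(m)^2+\gamma\|\mathbf w(m)\|_1\big]\le C\mu n.\tag{17}$$
*Moreover,*
$$\langle(1-\chi)e^2\rangle\le C/N,\qquad\langle(e-e_L)^2\rangle\le C(\lambda+1/N).\tag{18}$$

*Proof.* Apply (16) with $\boldsymbol\Delta=\mathbf w(n)$, $\mathbf a=\mathbf g(n)$ and $d=e(n)$. Then $\eta=y(n)$ and $\|\boldsymbol\Delta-\rho\mathbf a\|^2\le\|\boldsymbol\Delta\|^2-2\rho\|\boldsymbol\Delta\|_1+\mu\beta\gamma^2$. Summing gives (17).

Next take $\boldsymbol\Delta=\mathbf w(n)-\mathbf w_L(n)$, $\mathbf a=\mathbf g(n)$ and $d=e(n)-e_L(n)$. Now $\eta=0$ and $\mathbf a^T\boldsymbol\Delta\ge\|\boldsymbol\Delta\|-2\|\mathbf w_L(n)\|_1$. With $V_n=\|\boldsymbol\Delta\|^2$ and $U_n=4\|\mathbf w_L(n)\|_1+C\ge1$, we get
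$$V_{n+1}\le V_n-2\rho\sqrt{V_n}+\rho U_n-\tfrac12\mu\delta\chi_nd^2.$$
Summing and using Lemma 1 gives $\langle\chi d^2\rangle\le C\lambda$.

To handle the skipped steps, we bound a higher moment. If $\sqrt{V_n}\ge U_n$, then $V_{n+1}^3\le V_n^3-\rho V_n^{5/2}$. Otherwise, since $\rho\le1$, we have $V_{n+1}^3\le V_n^3+12\rho U_n^5$. In both cases,
$$V_{n+1}^3\le V_n^3-\rho V_n^{5/2}+13\rho U_n^5.$$
Thus $\langle V^{5/2}\rangle\le CN^{5/2}$, and Hölder's inequality gives $\langle e^4+e_L^4\rangle\le CN^4$. By (6) and Cauchy–Schwarz, $\langle(1-\chi)(e^2+e_L^2)\rangle\le C/N$. This proves (18). ∎

Part (b) follows from (18), Lemma 1 and the triangle inequality. From now on $\lambda\ge1$. We set
$$M=\lceil N\lambda^{-1/2}\rceil,\qquad\text{so that}\quad N^{3/4}\le M\le N\quad\text{and}\quad M/N\le2\lambda^{-1/2}.$$

**The driving process.** Let $\boldsymbol\xi(n)=\mathbf x_n\bar e(n)-\gamma\boldsymbol\zeta$, which is centered by (13). Write
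$$\bar e(n)=\sum_k[h_kv(n-k)+c_k\varepsilon(n-k)],\qquad c=h*f*b,$$
and put $\psi_k=|h_k|+|c_k|$. By Lemma 2, $\sum c_k^2=P_b\le C$ and $\|\mathbf b\|_1\le C\sqrt N$. Since $h*f$ decays exponentially, it follows that
$$\sum_k\psi_k^2\le C,\qquad\sum_{k\ge2N}\psi_k\le C.$$
In particular, $|\bar e(n)|_p\le C$ by (4).

For an interval $B$ of integers, define
$$[\alpha]_B=\max_{\text{intervals }I\subset B}\Big|\sum_{m\in I}\alpha(m)\Big|,\qquad\kappa_j(B,s)=\sum_{m\in B}|f_{m-j-s}|+\Big(\sum_{m\in B}\psi_{m-s}^2\Big)^{1/2}.$$

**Lemma 4.** *For every $p\ge2$,*
$$\big|[\xi_j-\xi_j^{(s)}]_B\big|_p\le C\kappa_j(B,s),\qquad\sum_s\kappa_j(B,s)^2\le C|B|,\qquad\big|[\xi_j]_B\big|_p\le C\sqrt{|B|}.\tag{19}$$
*If $|B|\le M$ and $B_0,B_1,\dots$ are consecutive intervals of length $M$, then*
$$\sum_s\kappa_j(B,s)\le C\sqrt{NM},\qquad\sum_k\kappa_j(B_k,s)\le C\sqrt{N/M}.\tag{20}$$

*Proof.* Put $\tilde\varepsilon=\varepsilon(s)-\varepsilon'(s)$ and $\tilde v=v(s)-v'(s)$. Then
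$$\xi_j(m)-\xi_j^{(s)}(m)=f_{m-j-s}\,\tilde\varepsilon\,\bar e^{(s)}(m)+x(m-j)(c_{m-s}\tilde\varepsilon+h_{m-s}\tilde v).$$
Bound the sums of the first term by the triangle and Hölder inequalities. In the second term, separate $\tilde\varepsilon$ and $\tilde v$ by Hölder's inequality, expand $x(m-j)=\sum_kf_k\varepsilon(m-j-k)$, and apply (4) for each $k$. This gives the first bound in (19). The second follows from $\sum|f_k|+\sum\psi_k^2\le C$.

By (5), these two bounds give $|\sum_{m\in I}\xi_j(m)|_p\le C\sqrt{|I|}$ for every interval $I$. Any subinterval of $B$ is a disjoint union of dyadic subintervals, with at most two of each length. For $p>2$, therefore,
$$\big|[\xi_j]_B\big|_p\le C\sum_{2^l\le|B|}(|B|/2^l)^{1/p}2^{l/2}\le C\sqrt{|B|}.$$
The case $p=2$ follows.

For (20), split $\psi$ at index $2N$. The tail of $\psi$ and the sequence $f$ have bounded $\ell_1$ norms, so they contribute $O(M)$ and $O(1)$ to the two sums. The head of $\psi$ contributes for at most $3N$ values of $s$ in the first sum, and for at most $2N/M+2$ values of $k$ in the second. Cauchy–Schwarz gives both bounds. ∎

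**A reference filter.** Choose an offset $t_0\in\{0,\dots,M-1\}$, and put $t_k=t_0+kM$ and $B_k=[t_k,t_{k+1})$. By (19), we can take $H=C_0\mu\sqrt N$, with $C_0$ a constant, such that $H\ge4\mu E\big([\xi_j]_{B_k}\big)$ for all $j,k$.

Let $\mathbf z^\circ=\mathbf w^\circ+\rho\boldsymbol\zeta$. Then $\sigma_\rho(\mathbf z^\circ)=\mathbf w^\circ$ and $\|\mathbf z^\circ\|_1\le C/\gamma$. Starting from $\mathbf u(t_0)=\mathbf 0$, define
$$\mathbf u^-(n+1)=\sigma_\rho(\mathbf z^\circ+\mathbf u(n))-\mathbf w^\circ+\mu\boldsymbol\xi(n).\tag{21}$$
Set $\mathbf u(n+1)=\sigma_H(\mathbf u^-(n+1))$ if $n+1$ is one of the $t_k$, and $\mathbf u(n+1)=\mathbf u^-(n+1)$ otherwise. The reference filter is $\mathbf z(n)=\mathbf z^\circ+\mathbf u(n)$. It satisfies
$$\mathbf z^\circ+\mathbf u^-(n+1)=\sigma_\rho(\mathbf z(n))+\mu\bar e(n)\mathbf x_n.\tag{22}$$
Each of its taps follows a scalar recursion. The threshold $H$ makes that recursion forget its past, as we now show by a busy-period argument for Lindley's recursion [14].

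**Lemma 5.** *For $t\in B_k$, we have $|u_j(t)|_4\le C\mu\sqrt M$ and*
$$|u_j(t)-u_j^{(s)}(t)|_4\le C\mu\sum_{i=0}^k(1+i)^{-2}\,\kappa_j\big(B_{k-i}\cap(-\infty,t),\,s\big).\tag{23}$$

*Proof.* The maps $a\mapsto\sigma_\rho(z_j^\circ+a)-w_j^\circ$ and $\sigma_H$ are nondecreasing and 1-Lipschitz, and both fix $0$. So the difference $D$ of two scalar solutions driven by $\xi$ and $\tilde\xi$ satisfies
$$D(n+1)_+\le\big(D(n)_++\mu(\xi(n)-\tilde\xi(n))\big)_+,$$
and likewise with the signs reversed. Iterating,
$$|D(n)|\le|D(t_m)|+\mu[\xi-\tilde\xi]_{[t_m,n)}\qquad(t_m\le n\le t_{m+1}).\tag{24}$$
At $n=t_{m+1}$, this bound also holds before $\sigma_H$ is applied.

Put $X_m=\mu[\xi_j]_{B_m}$ and $Y_m=\max(|u_j(t_m)|,|u_j^{(s)}(t_m)|)$. Comparison with the zero solution gives
$$Y_0=0,\qquad Y_{m+1}\le(Y_m+X_m+X_m^{(s)}-H)_+.$$
Let $\tau=\min\{l\ge0:Y_{k-l}=0\}$. If $\tau=l\ge1$, then $F+F^{(s)}>lH$, where $F=\sum_{m=k-l}^{k-1}X_m$. We have $EF\le lH/4$. Since $[\cdot]_B$ is a seminorm, (5), (19) and (20) give
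$$|F-EF|_p^2\le C\mu^2\sum_{s'}\Big(\sum_{m=k-l}^{k-1}\kappa_j(B_m,s')\Big)^2\le C\mu^2\sqrt{N/M}\cdot l\sqrt{NM}\le ClH^2.$$
Markov's inequality yields $P(\tau=l)\le Cl^{-p/2}$. Taking $p=34$, we get $|1\{\tau\ge i\}|_8\le C(1+i)^{-2}$.

Both solutions vanish at time $t_{k-\tau}$. Hence, by (24),
$$|u_j(t)-u_j^{(s)}(t)|\le\mu\sum_{i=0}^k1\{\tau\ge i\}\,[\xi_j-\xi_j^{(s)}]_{B_{k-i}\cap(-\infty,t)},\qquad|u_j(t)|\le\sum_{i=0}^k1\{\tau\ge i\}X_{k-i}.$$
Hölder's inequality and (19) finish the proof. ∎

The next lemma takes the place of the independence assumption. Its proof uses a discrete form of the variance bound for Skorokhod integrals [15].

**Lemma 6.** *For $t\ge t_0$ and $L\ge0$, we have $|\mathbf x_{t+L}^T\mathbf u(t)|_2\le C(\sqrt{M/N}+\theta^L)$.*

*Proof.* Write $\mathbf x_{t+L}^T\mathbf u(t)=\sum_{k\ge0}f_kZ_{L-k}$, where
$$Z_\ell=\sum_{j=0}^{N-1}\varepsilon_ju_j,\qquad u_j=u_j(t),\quad\varepsilon_j=\varepsilon(s_j),\quad s_j=t+\ell-j.$$
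It suffices to prove $|Z_\ell|_2\le C\sqrt{M/N}+C\,1\{\ell<0\}$.

Let $E_j$ denote averaging over $(\varepsilon(s_j),v(s_j))$. Put $\mathcal D_j=1-E_j$ and $F_j=E_ju_j$. Then $|\mathcal D_jF|_p\le|F-F^{(s_j)}|_p$ for any $F$, and
$$Z_\ell=\sum_j\varepsilon_jF_j+\sum_j\varepsilon_j\mathcal D_ju_j.$$

Consider the first sum. A product that depends on $\varepsilon_j$ only through a single factor $\varepsilon_j$ has mean zero. So, for $i\ne j$,
$$E[\varepsilon_i\varepsilon_jF_iF_j]=E[(\varepsilon_i\mathcal D_jF_i)(\varepsilon_j\mathcal D_iF_j)]\le\tfrac12\big(|\mathcal D_ju_i|_2^2+|\mathcal D_iu_j|_2^2\big).$$
The inequality uses that $\mathcal D_jF_i=E_i\mathcal D_ju_i$ is independent of $\varepsilon_i$. By Lemma 5, Minkowski's inequality and (19),
$$\Big|\sum_j\varepsilon_jF_j\Big|_2^2\le\sum_j|u_j|_2^2+\sum_{j,s}|u_j-u_j^{(s)}|_2^2\le CN\mu^2M\le CM/N.$$

The second sum has $L^2$ norm at most $C\sum_j|u_j-u_j^{(s_j)}|_4$. Let $B\subset(-\infty,t)$ have length at most $M$. The $s_j$ are distinct and the $\psi$-part of $\kappa_j$ does not depend on $j$, so (20) gives
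$$\sum_j\kappa_j(B,s_j)\le N\sum_{m<t}|f_{m-t-\ell}|+C\sqrt{NM}.$$
The first term on the right is $O(N)$, and it vanishes for $\ell\ge0$. Inserting this into (23) proves the claim. ∎

**The residual.** Let $\eta(n)=y(n)-\mathbf x_n^T\mathbf z(n)-\bar e(n)$. By (13),
$$\eta(n)=\beta\sum_{k\ge1}r_k\bar e(n-k)-\mathbf x_n^T\mathbf u(n)-\rho\,\mathbf x_n^T\boldsymbol\zeta.\tag{25}$$
Lemma 6 with $L=0$ gives $|\eta(n)|_2\le C$ for all $n\ge t_0$.

Now let $L=\lceil\log\gamma/\log\theta\rceil$, so that $\theta^L\le\gamma$. If $n-L$ and $n$ lie in the same block, (22) gives
$$\mathbf u(n)=\mathbf u(n-L)+\mu\sum_{k=1}^L\bar e(n-k)\mathbf x_{n-k}+\mathbf a,\qquad\max_j|a_j|\le L\rho.$$
Substitute this into (25). Using (6), Lemma 6, $|r_k|\le C\theta^k$ and $N^{-1/2}\le\gamma$, we obtain
$$|\eta(n)|_2\le C\big(\theta^L+LN^{-1/2}+L\gamma+\sqrt{M/N}\big)\le C\vartheta.$$
At most $2LT/M\le C\lambda^{-1/2}T$ other times lie in $[t_0,T)$. Hence
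$$\frac1T\sum_{n=t_0}^{T-1}E\,\eta(n)^2\le C\vartheta^2.\tag{26}$$

**Comparison with the ZA-LMS.** Put $\boldsymbol\Delta(n)=\mathbf w(n)-\mathbf z(n)$ and $d=e-\bar e$, so that $d(n)+\mathbf x_n^T\boldsymbol\Delta(n)=\eta(n)$. Let
$$\mathbf q=\big(\mathbf z(n)-\sigma_\rho(\mathbf z(n))\big)/\rho,\qquad\mathbf a=\mathbf g(n)-\mathbf q.$$
The vectors $\mathbf g(n)$ and $\mathbf q$ are subgradients of $\|\cdot\|_1$ at $\mathbf w(n)$ and $\sigma_\rho(\mathbf z(n))$. Monotonicity of the subdifferential gives $(\boldsymbol\Delta+\rho\mathbf q)^T\mathbf a\ge0$. Therefore
$$\|\boldsymbol\Delta-\rho\mathbf a\|^2\le\|\boldsymbol\Delta\|^2+\rho^2(\|\mathbf g\|^2-\|\mathbf q\|^2)\le\|\boldsymbol\Delta\|^2+\mu\beta\gamma^2.$$

By (2) and (22), the next difference before $\sigma_H$ is applied is
$$\boldsymbol\Delta^-(n+1)=\boldsymbol\Delta(n)-\rho\mathbf a+\mu\big(\chi_ne(n)-\bar e(n)\big)\mathbf x_n.$$
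If $\chi_n=1$, we apply (16). If $\chi_n=0$, expansion gives
$$\|\boldsymbol\Delta^-(n+1)\|^2=\|\boldsymbol\Delta-\rho\mathbf a\|^2-2\mu\bar e\,(\eta-d-\rho\mathbf x_n^T\mathbf a)+\mu^2\bar e^2\|\mathbf x_n\|^2.$$
In both cases,
$$\|\boldsymbol\Delta^-(n+1)\|^2\le\|\boldsymbol\Delta(n)\|^2-\tfrac12\mu\delta\,d(n)^2+C\mu\big(\eta(n)^2+\gamma^2+\Omega_n\big),\tag{27}$$
where $\Omega_n=(1-\chi_n)[e(n)^2+(1+\mu\|\mathbf x_n\|^2)(1+\bar e(n)^2)]$. By (6) and (18), $\langle\Omega\rangle\le C/N$.

The map $\sigma_H$ moves each entry by at most $H$ and does not increase the norm. So, for $k\ge1$,
$$\|\boldsymbol\Delta(t_k)\|^2\le\|\boldsymbol\Delta^-(t_k)\|^2+2H\|\mathbf w(t_k)-\mathbf z^\circ\|_1.\tag{28}$$

Sum (27) and (28) over $[t_0,T)$, take expectations, and divide by $\mu T$. By (17), $E\|\boldsymbol\Delta(t_0)\|^2\le C+C/\gamma^2\le CN$, so the initial term contributes $O(N^2/T)=O(1/N)$. By (17) and (18), the times before $t_0$ contribute $O(1/N)$ to $\langle d^2\rangle$. With (26), we obtain
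$$\langle d^2\rangle\le C\vartheta^2+\frac{CH}{\mu T}\sum_{k\ge1:\ t_k<T}E\|\mathbf w(t_k)-\mathbf z^\circ\|_1.$$

The left side does not depend on $t_0$, so we may average over the $M$ offsets. Each time $n<T$ equals some $t_k$ for at most one offset. By (17), the last term becomes at most
$$\frac{CH}{\mu M}\big\langle\|\mathbf w(n)-\mathbf z^\circ\|_1\big\rangle\le\frac{C\sqrt N}{M\gamma}\le C\lambda^{-1/2}.$$
Thus $\langle(e-\bar e)^2\rangle\le C\vartheta^2$. Finally, (3) and (13) give $|\sqrt{P_{ex}}-\sqrt{P_*+P_b}|\le C\vartheta$. Since $P_b\le C$, (14) follows. ∎

**Remark (independent regressors).** Suppose instead that the $\mathbf x_n$ are independent copies of $\mathbf x_0$. Repeat the proof with $G=1$, so that $\mathbf K=\mathbf R$ and $\bar e(n)=v(n)+\mathbf b^T\mathbf x_n$. Lemmas 1 and 3 are unchanged.

The $\boldsymbol\xi(n)$ are now i.i.d., so (4) directly gives the bounds on $X_m$ and $F$ used in Lemma 5. Hence $E\|\mathbf u(n)\|^2\le CM/N$. Since $\mathbf u(n)$ is independent of $\mathbf x_n$, the residual $\eta(n)=-\mathbf x_n^T(\mathbf u(n)+\rho\boldsymbol\zeta)$ satisfies (26). The comparison step then gives
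$$P_{ex}=\mathbf b^T\mathbf R\mathbf b+O(\vartheta)\le\gamma\|\mathbf w\|_1+O(\vartheta).$$
In the setting of Corollary 1(2), independent regressors thus give the limit $0$, whereas the delay line gives $P_*$.

### 2.4. The Reweighted Zero-Attracting LMS and other attractors

The reweighted filter (RZA-LMS) of [1] is (2) with $g_j(n)=\operatorname{sgn}w_j(n)/(1+\epsilon|w_j(n)|)$, where $\epsilon>0$. The following bound covers this filter. It also covers attractors that know the true system.

**Theorem 2.** *Assume (A1) and (A2). In (2), let $\mathbf g(n)\in[-1,1]^N$ be any measurable function of $\mathbf w$, the input process and $v(0),\dots,v(n)$. Then, for every $\gamma\ge0$,*
$$P_{ex}\ge P_*-C(\gamma+N^{-1/2}).\tag{29}$$

*Proof.* Fix $s\ge0$, and put $a_k=E[e(s+k)v(s)]$. For $n=s+k$, iterating (2) gives
$$e(n)=v(n)+\mathbf x_n^T(\mathbf w-\mathbf w(s))-\sum_{i=1}^k\big[\mu\chi_{n-i}\,\mathbf x_n^T\mathbf x_{n-i}\,e(n-i)-\rho\,\mathbf x_n^T\mathbf g(n-i)\big].$$
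Multiply by $v(s)$, which is independent of the pair $(\mathbf x_n,\mathbf w(s))$. By (6) and Hölder's inequality,
$$a_k+\beta\sum_{i=1}^kr_ia_{k-i}=P_0\,1\{k=0\}+O(J_k),\qquad J_k=k\gamma+N^{-1/2}\sum_{i=0}^{k-1}|e(s+i)|_2.$$
The sequence $J_k$ is nondecreasing and $h$ is summable. Convolving with $h$ therefore gives $a_k=P_0h_k+O(J_k)$.

Let $\tilde e(n)=\sum_{k=0}^nh_kv(n-k)$. From $e^2\ge2e\tilde e-\tilde e^2$ we get
$$E\,e(n)^2\ge P_0\sum_{k=0}^nh_k^2-C\sum_{k=0}^n|h_k|\Big(k\gamma+N^{-1/2}\sum_{i=1}^k|e(n-i)|_2\Big).$$
Average over $n<T$ and use $\sum k|h_k|<\infty$. This gives
$$\langle e^2\rangle\ge P_0+P_*-C\big(\gamma+T^{-1}+N^{-1/2}\langle e^2\rangle^{1/2}\big).$$
If $\langle e^2\rangle\le P_0+P_*$, this proves (29). Otherwise (29) is immediate from (3). ∎

Theorem 2 and Corollary 1 identify the optimum for systems with $\|\mathbf w\|_1=o(\sqrt N)$. Among all attractors with $\rho=o(\mu)$, the least limiting excess MSE is exactly $(1-\Gamma)P_L$, and the plain ZA-LMS attains it. Reweighting cannot lower this limit.

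## 3. EXAMPLES

This section evaluates the limit formulas. It reports no simulations.

In the first example the input is white. Then $G=1$, $\mathbf K=\mathbf I$ and $\mathbf w^\circ=\sigma_\gamma(\mathbf w)$, so (14) reads
$$P_{ex}=\sum_j\min(w_j^2,\gamma^2)+O(\vartheta).$$

In the second example the input is first-order autoregressive, with $r_k=\alpha^{|k|}$ and $|\alpha|<1$. Then
$$\frac1{G(z)}=\frac{1-\alpha z}{1-\alpha(1-\beta)z},\qquad\frac{P_*}{P_L}=\frac{\alpha^2\beta(2-\beta)}{1-\alpha^2(1-\beta)^2}.$$
The table gives $10\log_{10}(P_L/P_*)$, the largest limiting gain over the LMS when $\rho=o(\mu)$.

| | $\beta=0.1$ | $\beta=0.24$ | $\beta=1$ |
|---|---|---|---|
| $\alpha=0.5$ | 12.25 dB | 9.09 dB | 6.02 dB |
| $\alpha=0.8$ | 5.98 dB | 3.68 dB | 1.94 dB |
| $\alpha=0.95$ | 1.96 dB | 0.99 dB | 0.45 dB |

The second experiment of [1] uses $\alpha=0.8$ and $\mu N=0.24$, although with only 16 taps. With independent regressors, every entry of the table would be infinite.

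## 4. CONCLUSION

Under (A1) and (A2), we found the limiting time-averaged excess MSE of the ZA-LMS (2) on a tapped delay line. The attractor has no limiting effect when $\rho/\mu\ll N^{-1/2}$. When $N^{-1/2}\ll\rho/\mu\ll1$, the error is a spectral floor plus a computable bias. For systems with $o(N)$ non-zero taps, the tuned ZA-LMS reaches the floor. It then beats the LMS strictly and is asymptotically optimal among attractors of size $o(\mu)$.

We have not determined the limit when $\rho/\mu$ is of order $N^{-1/2}$ or of order one. The constants in the remainder are not explicit, and we do not claim that its rate is sharp. Without the safeguard, and outside the case $\beta\sup x^2<2$, our conclusions hold only in probability over polynomial horizons.
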